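\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}

\begin{document}
\title[Generalized Bakry--\'Emery criteria via surgery]{Generalized Bakry--\'Emery Criteria on Simply Connected Manifolds via Surgery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which closed $n$-manifolds, $n\geq3$, carry a metric and a density satisfying Wuchen Li's curvature criterion for hypercontractivity of the $\gamma$--drift diffusion, $0\le\gamma<1$. Put $N=1/(1-\gamma)$. The criterion forces a finite fundamental group, and for $\frac n2-1\le N\le 2n-3$ it forces the existence of a metric of positive scalar curvature. On simply connected manifolds with $n\ge5$, we prove that such a metric is sufficient when $N\le113$, and that no further hypothesis is needed when $N\le\frac{n-7}2$ or $N\ge2n-1$. For Li's Poincar\'e criterion on these manifolds, positive scalar curvature is sufficient for every $\gamma$ and necessary for $n-4\le N\le n$. In particular, such a manifold admits positive scalar curvature exactly when $V\Ric+n\Hess V-(\Delta V)g$ is positive definite for some metric $g$ and function $V>0$.
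\end{abstract}
\keywords{Generalized Bakry--\'Emery criterion; Diffusion hypercontractivity; Positive scalar curvature; Surgery; Bordism.}
\maketitle

\section{Introduction}
Curvature criteria reduce the convergence of a diffusion to a pointwise inequality. The model is the condition $\Ric-\Hess\log\mu\succ0$ of Bakry and \'Emery \cite{BE}, which Otto and Villani \cite{OV} read as convexity of the entropy in the Wasserstein metric. Wuchen Li \cite{Li} carried this reading over to the transport metric with mobility $\rho^\gamma$ \cite{DNS}, and obtained two pointwise conditions on a metric $g$ and a density $\mu$. One is his criterion for hypercontractivity and for generalized Log-Sobolev and Talagrand inequalities. The other comes from a weighted Yano formula and gives a Poincar\'e inequality. Both hold if $\Ric\succ0$ and $\mu$ is nearly constant, but it is not apparent where else they can hold.

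In this paper, we ask which closed manifolds admit a pair $(g,\mu)$ satisfying these criteria. The answer depends on $\gamma$, and not monotonically. In an explicit window of exponents the criteria imply positive scalar curvature (Theorem \ref{obs}). For simply connected manifolds of dimension at least five the converse holds, with the restriction $\gamma\le\frac{112}{113}$ for the first criterion (Theorem \ref{psc}). Outside a somewhat larger window all of these manifolds qualify (Theorem \ref{flex}). The main step is a surgery theorem (Theorem \ref{surg}).

In the literature, the existence question has been studied for the classical tensor, which corresponds to $\gamma=1$. Reiser and Tripaldi \cite{RT} preserve its positivity under surgery on round, totally geodesic spheres of dimension at least two and codimension at least three, along which the weight is constant to first order. They deduce existence on simply connected spin $5$-manifolds. Wen-Qi Li \cite{WQ} treats homotopy spheres. For spectral Ricci bounds, Antonelli and Xu \cite{AX} construct connected sums. We know of no such work on the tensors of \cite{Li} with $\gamma<1$. Our surgery theorem for them allows circles and makes no geometric assumption on the sphere.

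We borrow several ideas. The passage from surgery to classification is due to Gromov and Lawson \cite{GL} (see also \cite{SY}), and it uses Stolz's theorem \cite{St}. Reiser \cite{Re} uses projective bundles in a similar way for Ricci curvature. Opening a neck with a singular superharmonic function follows \cite{SY,AX}, logarithmic cutoffs are used as in \cite{BH}, and our blow-up model is a conformal change of Cheeger's metric \cite{Ch}. Our use of Morse functions has a scalar counterpart in \cite{AFH}. Finiteness of the fundamental group reduces to the Myers theorem of Wylie and Yeroshkin \cite{WY}, through a conformal change like the one used for substatic manifolds in \cite{BF}.

Section \ref{s2} states the results. Section \ref{s3} develops the calculus of the generalized tensor. Section \ref{s4} contains the proofs, and Section \ref{s5} lists the cases left open.

\section{Main result}\label{s2}
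Let $M$ be a closed connected smooth manifold of dimension $n\ge3$. Fix $\gamma\in[0,1)$ and write
\[
N=\frac1{1-\gamma}\in[1,\infty).
\]
For a metric $g$ and a smooth positive probability density $\mu$, set
\[
\mathcal R_\gamma=\mu^{\gamma-1}\Ric-\frac1{\gamma-1}\Hess\mu^{\gamma-1}-(\Delta\mu^{\gamma-1})g .
\]
The hypercontractivity criterion and the Poincar\'e criterion of \cite{Li} are, respectively,
\begin{gather}
\mathcal R_\gamma+\tfrac18\gamma(\gamma-1)|\nabla\log\mu|^2\mu^{\gamma-1}g\succeq\kappa g,\tag{LS}\label{LS}\\
\mathcal R_\gamma\succeq\kappa g.\tag{P}\label{P}
\end{gather}
We say that $M$ \emph{admits} a criterion if it holds for some $g$, $\mu$ and $\kappa>0$.

\begin{theorem}[Obstructions]\label{obs}
If $M$ admits \eqref{LS} or \eqref{P}, then $\pi_1(M)$ is finite. Moreover, $g$ is conformal to a metric of positive scalar curvature if, with $\kappa>0$, either
\begin{itemize}
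\item[(i)] \eqref{LS} holds and $\frac n2-1\le N\le2n-3$, or
\item[(ii)] \eqref{P} holds and $n-4\le N\le n$.
\end{itemize}
\end{theorem}

\begin{theorem}[Existence from scalar curvature]\label{psc}
Let $M$ be simply connected with $n\ge5$, and suppose that it has a metric of positive scalar curvature. Then $M$ admits \eqref{P} for every $\gamma\in[0,1)$, and it admits \eqref{LS} whenever $N\le113$.
\end{theorem}

\begin{theorem}[Existence outside the window]\label{flex}
Let $M$ be simply connected with $n\ge5$. Then
\begin{itemize}
\item[(i)] $M$ admits \eqref{LS} if $N\le\frac{n-7}2$ or $N\ge2n-1$;
\item[(ii)] $M$ admits \eqref{P} if $|N-(n-2)|>2\sqrt{n-2}$.
\end{itemize}
\end{theorem}

By \cite{Hi,GL,St}, a simply connected $M$ with $n\ge5$ has a metric of positive scalar curvature if and only if it is not spin, or it is spin and its index invariant $\alpha(M)\in KO_n$ vanishes. Theorems \ref{obs} and \ref{psc} therefore give the following.

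\begin{corollary}[Classification]
Let $M$ be simply connected with $n\ge5$. Consider \eqref{LS} with $\frac n2-1\le N\le\min\{2n-3,113\}$, or \eqref{P} with $n-4\le N\le n$. Then $M$ admits the criterion if and only if it has a metric of positive scalar curvature, that is, if and only if it is not spin or $\alpha(M)=0$.
\end{corollary}

\begin{example}[Pearson divergence]
For $\gamma=0$ both criteria read $\mu^{-1}\Ric+\Hess\mu^{-1}-(\Delta\mu^{-1})g\succeq\kappa g$. This is the hypothesis of the P$H^{-1}$I inequality in \cite{Li}. Every simply connected $M$ with $n\ge5$ admits it with $\kappa>0$. For $n=5,6,7$ use Theorem \ref{psc} and $KO_n=0$, and for $n\ge8$ use Theorem \ref{flex}(ii). The statement fails for $n=4$, because Theorem \ref{obs} excludes the K3 surface.
\end{example}

\begin{example}[Trace-free Hessian]
For $\gamma=1-\frac1n$ and $V=\mu^{-1/n}$, criterion \eqref{P} becomes
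\[
V\Ric+n\Hess V-(\Delta V)g\succ0 .
\]
Its trace says exactly that $g$ has positive scalar curvature. Thus, on a simply connected manifold with $n\ge5$, this tensor inequality is solvable as soon as its trace is.
\end{example}

\begin{example}[An exotic sphere]
Let $M$ be a homotopy $9$-sphere with $\alpha(M)\ne0$ \cite{Hi}. It admits \eqref{LS} for $\gamma=0$ and for $\frac{16}{17}\le\gamma<1$, but for no $\gamma\in[\frac57,\frac{14}{15}]$.
\end{example}

Theorem \ref{psc} rests on the next result, in which $M$ need not be simply connected.

\begin{theorem}[Surgery]\label{surg}
Let $M'$ be obtained from $M$ by surgery on a sphere of dimension $p\ge1$ and codimension $j+1\ge3$. If $M$ admits \eqref{P}, so does $M'$. The same holds for \eqref{LS} provided $(N+7)^2<64jN$, and in particular whenever $N\le113$.
\end{theorem}

\begin{remark}
The case $p=0$ must be excluded, since $S^1\times S^{n-1}$ arises from $S^n$ by such a surgery and has infinite fundamental group.
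\end{remark}

\section{Generalized Bakry--\'Emery tensor}\label{s3}
\subsection{The tensor and its conformal calculus}
Put
\[
s=1-\gamma=1/N,\qquad m=n-2,\qquad c=1+ms,\qquad \mu=e^{-f}.
\]
Products of one-forms are symmetrized. After division by $\mu^{\gamma-1}=e^{sf}$, the left sides of the two criteria become
\begin{equation}\label{T}
T(g,f)=\Ric+\Hess f+s\,df^2-\big(s\Delta f+\beta|df|^2\big)g,
\end{equation}
where $\beta=s(1+7s)/8$ for \eqref{LS} and $\beta=s^2$ for \eqref{P}. In both cases $s^2\le\beta\le s$.

We call $(g,f)$ a \emph{positive pair} if $T(g,f)\succ0$. The tensor $T$ is unchanged when $g$ is multiplied by a constant or a constant is added to $f$. By compactness, $M$ admits the criterion exactly when it carries a positive pair.

\begin{proposition}\label{calc}
(i) With all operators on the right taken with respect to $g$,
\begin{equation}\label{conf}
\begin{split}
T(e^{2\varphi}g,f)={}&\Ric+\Hess(f-m\varphi)-\Delta(\varphi+sf)\,g\\
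&+m\,d\varphi^2-2\,d\varphi\,df+s\,df^2\\
&+\big({-m}|d\varphi|^2+(1-ms)\langle d\varphi,df\rangle-\beta|df|^2\big)g .
\end{split}
\end{equation}
(ii) Let $a,f$ be functions on $X$ and let $\dim F=j$. Then $T(g_X+e^{2a}g_F,f)$ has no mixed terms. On $TX$ it equals
\begin{equation}\label{warp}
T(g_X,f)-j(\Hess a+da^2)-sj\langle da,df\rangle g_X .
\end{equation}
On $TF$ it equals $\Ric_F+O\big(|\Hess a|+|\Hess f|+|da|^2+|df|^2\big)e^{2a}g_F$.
\end{proposition}

\begin{proof}
For $e^{2\varphi}g$, the Ricci tensor is $\Ric-m(\Hess\varphi-d\varphi^2)-(\Delta\varphi+m|d\varphi|^2)g$. The Hessian of $f$ is $\Hess f-2\,d\varphi\,df+\langle d\varphi,df\rangle g$, and its Laplacian is $e^{-2\varphi}(\Delta f+m\langle d\varphi,df\rangle)$. Substituting in \eqref{T} gives (i).

For the warped product, the Ricci tensor has the blocks $\Ric_X-j(\Hess a+da^2)$ and $\Ric_F-(\Delta a+j|da|^2)e^{2a}g_F$. The Hessian of $f$ has the blocks $\Hess f$ and $\langle da,df\rangle e^{2a}g_F$. This gives (ii).
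\end{proof}

Replace $f$ by $f+m\varphi$ in \eqref{conf}. The Hessian of $\varphi$ cancels, so for some $C_0=C_0(n)>0$,
\begin{equation}\label{sup}
T(e^{2\varphi}g,f+m\varphi)\succeq T(g,f)-\big(c\Delta\varphi+C_0|df||d\varphi|+C_0|d\varphi|^2\big)g .
\end{equation}

\begin{definition}
Fix $b\in(0,c/C_0]$. A triple $(g,f,U)$ with $U>0$ is \emph{admissible} if
\[
T(g,f)\succ\frac bU\big(c\Delta U+C_0|df||dU|\big)g .
\]
\end{definition}

Admissibility is unchanged when $g$ or $U$ is multiplied by a positive constant. Taking $\varphi=b\log U$ in \eqref{sup} shows that an admissible triple produces the positive pair
\begin{equation}\label{pair}
\big(U^{2b}g,\ f+mb\log U\big).
\end{equation}

\subsection{Caps and Morse functions}
Fix a smooth function $\psi$ on $[0,\infty)$ that equals $\sin r$ near $0$, is constant on $[1,\infty)$, and has $\psi''<0$ on $(0,1)$ with $\psi''$ nondecreasing near $1$. The \emph{cap} of dimension $k\ge2$ is $\R^k$ with the metric $dr^2+\psi(r)^2g_{S^{k-1}}$. It is a cylinder for $r\ge1$. Put
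\[
v=-\frac1{\psi(1)}\int_0^r\psi,\qquad \chi=\frac{\psi'}{\psi(1)}\ge0 .
\]
Then, for some $c_0>0$,
\begin{equation}\label{cap}
\Hess v=-\chi g,\qquad \sec\ge c_0\chi,\qquad \chi+|dv|^2\ge c_0 .
\end{equation}
Indeed, the sectional curvatures are controlled from below by $-\psi''/\psi$ and $(1-\psi'^2)/\psi^2$, and $\psi'(r)\le-(1-r)\psi''(r)$ for $r<1$ close to $1$.

\begin{proposition}\label{morse}
Let $X$ be a closed manifold of dimension $d\ge2$ that has a Morse function without critical points of index one. Given $A\in\R$ and $B,\delta>0$, there are a metric $g$ and a function $u$ on $X$ with
\[
\mathcal E(g,u):=\Ric+A\Hess u+e(g,u)\,g\succ0,
\]
where $e(g,u)=\delta|du|^2-B\Delta u$.
\end{proposition}

\begin{proof}
\emph{Step 1: radial models.} For $k\ge2$ we construct $(g_k,u_k)$ on $\R^k$, equal to $(dx^2,-\Lambda|x|^2/2)$ for $|x|\ge1$, such that $\mathcal E(g_k,\pm u_k)$ and $e(g_k,u_k)$ have a positive lower bound.

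The inner piece is the cap with $u_k=\epsilon v$. By \eqref{cap},
\[
\mathcal E(g,\pm\epsilon v)\succeq\big[\big(c_0-\epsilon(|A|+Bk)\big)\chi+\delta\epsilon^2|dv|^2\big]g,
\qquad e(g,\epsilon v)=Bk\epsilon\chi+\delta\epsilon^2|dv|^2 .
\]
Both are positive for small $\epsilon$.

The outer piece is $dr^2+\psi_1(r)^2g_{S^{k-1}}$, $r\ge0$, where $\psi_1>0$ equals $\psi(1)$ near $0$ and equals $r$ for $r\ge1$. On it take $u_k'=-\Lambda\psi_1$. The curvature is bounded, $\Hess u_k=O(\Lambda)$ and $|du_k|\ge\Lambda\min\psi_1$. So the required bounds hold for large $\Lambda$.

Join the two pieces by a long cylinder, on which $u_k'$ passes from $-\epsilon$ to $-\Lambda\psi(1)$ so slowly that $(|A|+B)|u_k''|<\delta u_k'^2$. Adjusting additive constants and the radial coordinate gives $(g_k,u_k)$.

\emph{Step 2: critical points.} For index zero use $(g_d,-u_d)$, and for index $d$ use $(g_d,u_d)$. For index $2\le k<d$ consider, on $\R^k\times\R^{d-k}$,
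\[
g=g_k+dy^2,\qquad u=u_k(x)+\epsilon'|y|^2/2 .
\]
By Step 1, $\mathcal E(g,u)\succ0$ for small $\epsilon'>0$. Over $R\le|y|\le R+1$, use a fixed cutoff function of $|y|-R$ to interpolate from $(g_k,u_k)$ to $(dx^2,-\Lambda|x|^2/2)$. This changes the pair only on $\{|x|\le1,\ |y|\ge R\}$. There $\mathcal E\succeq(c_1|y|^2-C|y|-C)g$, with $c_1,C>0$ independent of $R\geq1$. We take $R$ large.

Thus, for each index other than one, there is a pair on $\R^d$ with $\mathcal E\succ0$ that agrees outside a compact set with the Euclidean metric and a nondegenerate quadratic form of that index.

\emph{Step 3: gluing.} Let $u_X$ be the Morse function. Near each critical point choose coordinates in which $u_X$ is a constant plus the quadratic form of Step 2. Choose $g_X$ Euclidean in these charts, and consider $(L^2g_X,L^2u_X)$. In dilated coordinates each chart becomes a Euclidean ball, of radius proportional to $L$, carrying the same quadratic form. For large $L$ we may therefore insert the models. Outside the charts, $|du|^2\ge c_1L^2$ while $\Ric$ and $\Hess u$ stay bounded. Hence $\mathcal E\succ0$ for large $L$.
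\end{proof}

\section{Proof}\label{s4}
\subsection{Sketch of proof}
Theorem \ref{obs} follows from \eqref{conf} and from the trace of \eqref{T}. Theorem \ref{flex} follows from Proposition \ref{morse}, after a conformal change that makes the gradient terms positive.

For Theorem \ref{surg}, a superharmonic factor $U$ creates positivity of order $\rho^{-2}$ at distance $\rho$ from the sphere. This absorbs the cost of putting the metric in a standard form. We then deform the resulting end until $S^p$ has constant radius and $S^j$ is shrinking, and close $S^p$ with a cap. The condition needed is
\begin{equation}\label{key}
\beta^2<js^3 .
\end{equation}
For \eqref{P} it holds whenever $j\ge2$. For \eqref{LS} it reads $(N+7)^2<64jN$. With $j=2$ this is true at $N=1$ and $N=113$, hence in between.

The same standard form allows complex and quaternionic blow-ups. Together with a result on fibre bundles, these supply a simply connected example in each bordism class that Theorem \ref{psc} requires.

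\subsection{Neck estimation}
Let $\Sigma\subset M$ be a closed submanifold of dimension $p$ and codimension $j+1\ge3$. Suppose its normal bundle is $P\times_G\R^{j+1}$, where $G\subset O(j+1)$ is compact and $P$ is a principal $G$-bundle. Identify this bundle isometrically with $(T\Sigma)^\perp$, and a disc bundle in it with a tubular neighbourhood by the exponential map. Then $\rho=|x|$, $x\in\R^{j+1}$, is the distance to $\Sigma$.

Fix a connection on $P$ and an arbitrary metric $h$ on $\Sigma$. For a Riemannian $G$-manifold $(Y,g_Y)$, write $h\oplus g_Y$ for the connection metric on $P\times_GY$ \cite[9.59]{Be}.

\begin{lemma}[Standard form]\label{neck}
Let $M$ carry a positive pair and let $b\in(0,c/C_0]$. Let $\sigma_t$, $0\le t\le1$, be a smooth path of $G$-invariant metrics on $S^j$ with $\sigma_0=g_{S^j}$ and $\Ric_{\sigma_t}\succeq(j-1)\sigma_t$. Then $M\setminus\Sigma$ carries an admissible triple that equals
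\[
\big(h\oplus(d\rho^2+\rho^2\sigma_1),\ 0,\ \rho^{-1/2}\big)
\]
for small $\rho$.
\end{lemma}

\begin{proof}
Let $(g,f)$ be the positive pair. Since $\Delta\rho=j/\rho+O(1)$,
\[
\Delta\rho^{-1/2}=-\Big(\frac{2j-3}4+O(\rho)\Big)\rho^{-5/2}.
\]
So $c\Delta\rho^{-1/2}+C_0|df||d\rho^{-1/2}|<0$ for $\rho\le\rho_0$, if $\rho_0$ is small. Let $\zeta$ be a cutoff supported in the tubular neighbourhood and equal to $1$ for $\rho\le\rho_0$, and put $U=1+\epsilon\zeta\rho^{-1/2}$. The triple $(g,f,U)$ is admissible on $\{\rho\le\rho_0\}$. It is admissible elsewhere for small $\epsilon$, by compactness. Fix such an $\epsilon$.

Let $\vartheta\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $r$ put $\theta_r(\rho)=\vartheta(\log\rho/\log r)$. Then $\theta_r=0$ for $\rho\ge r$, $\theta_r=1$ for $\rho\le r^2$, and
\[
\rho|\theta_r'|+\rho^2|\theta_r''|=O(1/|\log r|).
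\]
With $g'=h\oplus dx^2$, replace the triple on $\{\rho\le r\}$ by
\[
\big((1-\theta_r)g+\theta_rg',\ \ (1-\theta_r)f,\ \ \epsilon\rho^{-1/2}+1-\theta_r\big).
\]
In a local trivialization, $g$ and $g'$ are smooth across $\Sigma$. Along $\Sigma$ both are block diagonal with normal block $dx^2$. The new metric is thus uniformly comparable to $g$, and its inverse has normal block $I+O(\rho)$. Its coefficients have first derivatives $o(\rho^{-1})$ and second derivatives $o(\rho^{-2})$, uniformly on $\{\rho\le r\}$ as $r\to0$. Hence $|d\rho|=1+o(1)$, $\Delta\rho=(j+o(1))/\rho$, and the new triple satisfies
\begin{equation}\label{small}
\begin{gathered}
T\succeq-o(\rho^{-2})g,\qquad |df|=o(\rho^{-1}),\qquad |dU|/U=O(\rho^{-1}),\\
-\Delta U/U=\big(\tfrac{2j-3}4+o(1)\big)\rho^{-2}.
\end{gathered}
\end{equation}
It is therefore admissible for small $r$.

Finally, take $r'<r^2$ and replace $g'$ on $\{\rho\le r'\}$ by $h\oplus(d\rho^2+\rho^2\sigma_{\theta_{r'}(\rho)})$. Dilate by $1/\rho$ about any point of this region. As $r'\to0$, the dilated metric becomes uniformly $C^2$-close to the product of $\R^p$ with the cone over some $\sigma_t$. That product has $\Ric\succeq0$ and $\Delta\rho=j/\rho$. So \eqref{small} holds again. Dividing $U$ by $\epsilon$ finishes the proof.
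\end{proof}

We next define blow-ups. Let $\K=\mathbb C$ or $\mathbb H$, let $k\ge2$, and write $\K^k=\R^{j+1}$. Let $G$ be the group of isometries of $\K P^k$ that fix $o=[0:1]$. It is $U(k)\rtimes\mathbb Z_2$ or $Sp(k)Sp(1)$, and it acts orthogonally on $\K^k$.

Put $Y=\K P^k\setminus\{o\}$. The map $x\mapsto[x:|x|^2]$ identifies $\K^k\setminus\{0\}$ equivariantly with $Y\setminus\K P^{k-1}$. The \emph{blow-up} of $M$ along $\Sigma$ replaces the neighbourhood $P\times_G\K^k$ by $P\times_GY$ through this identification.

\begin{lemma}[Blow-up]\label{blow}
If $M$ carries a positive pair, so does its blow-up along $\Sigma$.
\end{lemma}

\begin{proof}
Through $(x,z)\mapsto[x:\bar z]$, the manifold $Y$ is the quotient of $S^j\times\K$ by the action $(x\lambda^{-1},\lambda z)$ of the unit scalars. Give $S^j$ the round metric and $\K$ the cap metric. The quotient metric $g_0$ is $G$-invariant, and $v$ descends to $Y$.

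Represent tangent vectors of $Y$ by horizontal vectors $w=(w_1,w_2)$. Then $\Hess v(w,w)=-\chi|w_2|^2$, so $|\Hess v|\le C\chi$ and $\Delta v\le-\chi$. By O'Neill's formula and \eqref{cap}, every horizontal unit vector $(e_1,e_2)$ gives
\[
\Ric_{g_0}(w,w)\ge|w_1\wedge e_1|^2+c_0\chi|w_2\wedge e_2|^2 .
\]
A vector is horizontal exactly when the component of $w_1$ along the Hopf fibre is $\psi$ times the angular component $w_2^{\rm ang}$ of $w_2$, under a linear isometry.

We may thus choose $e_2=0$ and $e_1$ orthogonal to both $w_1$ and the Hopf fibre. This gives $\Ric_{g_0}(w,w)\ge|w_1|^2\ge\psi^2|w_2^{\rm ang}|^2$. Since $\psi\le1$, we may also choose $e_2\perp w_2$ with $|e_2|^2\ge\frac12$. This gives $\Ric_{g_0}(w,w)\ge\frac12c_0\chi|w_2|^2$. As $|dv|=\psi/\psi(1)$, for some $c_1>0$ we obtain
\[
\Ric_{g_0}\succeq c_1\big(\chi g_0+|dv|^2g_0-dv^2\big).
\]

Put $g_Y=e^{-2\delta v}g_0$ and $U=e^{\delta v/2}$. For small $\delta>0$,
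\begin{align*}
\Ric_{g_Y}&=\Ric_{g_0}+O(\delta\chi)-(j-1)\delta^2\big(|dv|^2g_0-dv^2\big)\succeq0,\\
\Delta_{g_Y}U&=e^{2\delta v}U\Big(\frac\delta2\Delta v-\frac{2j-3}4\delta^2|dv|^2\Big)<0 .
\end{align*}
So $(dy^2+g_Y,0,U)$ is admissible on $\R^p\times Y$.

Outside a compact set, with $\rho=e^{-\delta v}/\delta$, we have $g_Y=d\rho^2+\rho^2\delta^2\sigma$ and $U$ is a multiple of $\rho^{-1/2}$. Here $\sigma$ is the round metric with shortened Hopf fibres. Shortening these fibres preserves $\Ric\succ0$. Hence for small $\delta$ the path from $g_{S^j}$ through $\delta^2g_{S^j}$ to $\delta^2\sigma$ is allowed in Lemma \ref{neck}.

Apply that lemma and replace the tip of each normal cone by $(Y,\epsilon^2g_Y)$, with the matching multiple of $U$. After dilation by $1/\epsilon$, the modified region converges locally in $C^2$, uniformly along $\Sigma$, to the product of $\R^p$ with a compact part of $Y$. The triple is therefore admissible for small $\epsilon$, and \eqref{pair} gives a positive pair.
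\end{proof}

\begin{lemma}[Bundles]\label{bundle}
Let $X$ be as in Proposition \ref{morse}, and let $F$ be a closed $j$-manifold with $\Ric_F\succ0$. Assume \eqref{key}. Then every $F$-bundle over $X$ whose structure group acts isometrically carries a positive pair.
\end{lemma}

\begin{proof}
Take $f=u$ and $a=-\sqrt{s/j}\,u$. Then \eqref{warp} equals $\mathcal E(g_X,u)$ with
\[
A=1+\sqrt{js},\qquad B=s,\qquad \delta=\sqrt{js^3}-\beta>0 .
\]
Choose $(g_X,u)$ by Proposition \ref{morse}, and use a connection metric with fibres $\epsilon^2e^{2a}g_F$. By O'Neill's formulas \cite[9.36]{Be}, in orthonormal frames $T$ differs by $O(\epsilon)$ from the tensor in Proposition \ref{calc}(ii). The horizontal block of that tensor is $\mathcal E\succ0$, and its vertical block is at least $c_1\epsilon^{-2}-C$. Take $\epsilon$ small.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{obs}]
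Let $(g,f)$ be a positive pair and put $\tilde g=e^{2sf}g$. Apply \eqref{conf} to $\tilde g$ with $\varphi=-sf$, and use $\beta\ge s^2$. With operators taken in $\tilde g$,
\begin{align*}
T(g,f)&=\Ric+c\Hess f+(3s+ms^2)\,df^2-(s+\beta)|df|^2\tilde g\\
&\preceq\Ric+c\Hess f+\big(2s+(m-1)s^2\big)df^2 .
\end{align*}
Since $c^2-(n-1)(2s+(m-1)s^2)=\gamma^2\ge0$, the function $w=e^{cf/(n-1)}$ satisfies $\Ric+(n-1)w^{-1}\Hess w\succeq\delta\tilde g$ for some $\delta>0$.

Consider a minimizing $\tilde g$-geodesic of length $L$ in the universal cover, and put $\phi=\sin(\pi t/L)$. The second variation with test function $w\phi$ gives
\[
0\le\int_0^L(n-1)\big((w\phi)'\big)^2-\Ric(\partial_t,\partial_t)w^2\phi^2
\le\int_0^Lw^2\big((n-1)\phi'^2-\delta\phi^2\big).
\]
Thus $L\le\pi\sqrt{(n-1)/\delta}\,\max w/\min w$, and $\pi_1(M)$ is finite.

Next, the $g$-trace of \eqref{T} gives $\mathrm{Scal}>(ns-1)\Delta f+(n\beta-s)|df|^2$. Multiply by $\phi^2$, where $\phi\not\equiv0$ is a function on $M$, and integrate by parts. With $a_n=\frac{4(n-1)}{n-2}$,
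\[
\int a_n|d\phi|^2+\mathrm{Scal}\,\phi^2>\int a_n|d\phi|^2+2(1-ns)\phi\langle d\phi,df\rangle+(n\beta-s)\phi^2|df|^2 .
\]
The right side is nonnegative if
\begin{equation}\label{window}
(n-2)(1-ns)^2\le4(n-1)(n\beta-s).
\end{equation}
In that case the conformal Laplacian is positive. If $\phi>0$ is its first eigenfunction, $\phi^{4/(n-2)}g$ has positive scalar curvature.

For \eqref{P}, condition \eqref{window} is $0\le n-N\le a_n$, which gives (ii). For \eqref{LS} it is
\[
2(n-2)(N-n)^2\le(n-1)\big((n-8)N+7n\big).
\]
At $N=2n-3$ this reads $(n-2)(n-3)^2\le(n-1)((n-3)^2+3)$. At $N=\frac n2-1$ it reads $(n-2)(n+2)^2\le(n-1)((n+2)^2+12)$. Both hold, and convexity in $N$ gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{flex}]
By handle trading \cite{W2}, $M$ has a Morse function without critical points of index one. For $t\in\R$, formula \eqref{conf} gives
\[
T(e^{2tu}g,u)=\Ric+(1-mt)\Hess u-(t+s)\Delta u\,g+q_1\big(|du|^2g-du^2\big)+q_2\,du^2,
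\]
where
\[
q_1=-mt^2+(1-ms)t-\beta,\qquad q_2=s-\beta-ct .
\]
By Proposition \ref{morse} with $\delta=\min\{q_1,q_2\}$, it suffices to find $t>-s$ with $q_1,q_2>0$. Note that $q_2>0$ whenever $t<0$.

(i) If $N\le\frac{n-7}2$, take $t=-s/4$. Then $q_1=\frac{s^2}{16}(3n-20-6N)>0$. If $N\ge2n-1$, take $t=s/2$. Then $q_1=\frac{s^2}8(3N-6n+5)>0$ and $q_2=\frac{s^2}8(3N-4n+1)>0$.

(ii) Take $t=\pm s/\sqrt m$ with the sign of $N-m$. Then $q_1=s^2(|N-m|/\sqrt m-2)>0$. If $t>0$, then $N>m+2\sqrt m$, so
\[
q_2=s^2\big(N-1-(N+m)/\sqrt m\big)>s^2(m-3)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{surg}]
The hypothesis is \eqref{key}. On $\R\times S^j\times S^p$ consider pairs
\begin{equation}\label{ansatz}
g=e^{2x_0}d\tau^2+e^{2x_1}g_{S^j}+e^{2x_2}g_{S^p},\qquad f=x_3,
\end{equation}
where each $x_i$ depends on $\tau$. Put $\lambda_i=\dot x_i$ and $H=j\lambda_1+p\lambda_2-\lambda_0$. By the warped product formulas, the eigenvalues of $e^{2x_0}T$ on the three factors are
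\begin{equation}\label{eig}
\begin{gathered}
Q_0(\lambda)+O(|\dot\lambda|),\\
(j-1)e^{2(x_0-x_1)}+O(|\lambda|^2+|\dot\lambda|),\\
(p-1)e^{2(x_0-x_2)}+Q_2(\lambda)+O(|\dot\lambda|),
\end{gathered}
\end{equation}
where
\begin{align*}
Q_0&=j\lambda_1(\lambda_0-\lambda_1)+p\lambda_2(\lambda_0-\lambda_2)-\lambda_0\lambda_3-s\lambda_3H+(s-\beta)\lambda_3^2,\\
Q_2&=\lambda_2(\lambda_3-H)-s\lambda_3H-\beta\lambda_3^2 .
\end{align*}
Let $\Omega=\{Q_0>0,\ Q_2>0\}$, an open cone in $\R^4$.

\emph{Step 1: a path in $\Omega$.} Both forms vanish at $\lambda^*=(-1,-1,0,0)$, and at that point
\begin{align*}
dQ_0&=j(d\lambda_1-d\lambda_0)-p\,d\lambda_2+(1+s(j-1))\,d\lambda_3,\\
dQ_2&=(j-1)(d\lambda_2+s\,d\lambda_3).
\end{align*}
Both differentials are positive on $(0,0,0,1)$. Since $m=p+j-1$, both equal $(j-1)c>0$ on $(1,1,1,m)$. Hence for small $b$ the segment from
\[
\lambda^{\rm in}=\lambda^*+\tfrac b2(1,1,1,m)\qquad\text{to}\qquad\lambda^*+\tfrac b2(0,0,0,1)
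\]
lies in $\Omega$. Fix such a $b\le\min\{1,c/C_0\}$. The endpoint is a positive multiple of $(-\eta,-\xi,0,1)$ with $\xi=\eta=2/b$.

On the plane of points $(-\eta,-\xi,0,1)$ we have
\[
Q_2=s(j\xi-\eta)-\beta,\qquad Q_0=j\xi(\eta-\xi)+\eta+s+Q_2 .
\]
For fixed $\xi>0$ both are affine in $\eta$, with $Q_2$ decreasing and $Q_0$ increasing. On the line $Q_2=0$, that is $\eta=j\xi-\beta/s$,
\[
Q_0=j(j-1)\xi^2+j(1-\beta/s)\xi+s-\beta/s .
\]
This increases for $\xi\ge0$. At $\xi_*=\beta/(js)<2/b$ it equals $s-\beta^2/(js^2)$, which is positive by \eqref{key}. So it is positive on $[\xi_0,\infty)$ for some $\xi_0\in(0,\xi_*)$.

Over $[\xi_0,\infty)$, the part of $\Omega$ in this plane is therefore the region between two disjoint graphs, and is connected. Over $\xi_0$ it has $\eta<0$. Thus $\lambda^{\rm in}$ is joined in $\Omega$ to a point
\[
\lambda^{\rm out}=(1/q,\,-\xi_0,\,0,\,1),\qquad q>0 .
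\]

\emph{Step 2: the end.} Choose a smooth path $\lambda(\tau)$ in $\Omega$ from $\lambda^{\rm in}$ to $\lambda^{\rm out}$, constant outside a bounded interval. Traverse it so slowly that the first and third quantities in \eqref{eig} are positive. On that interval $x_0-x_1$ changes by a fixed amount, and afterwards it increases. So the second quantity is also positive, provided $x_0-x_1$ starts from $-\log\ell$ with $\ell\in(0,1)$ small enough.

Apply Lemma \ref{neck} to the framed surgery sphere, with $G$ trivial, $h=g_{S^p}$ and $\sigma_1=\ell^2g_{S^j}$. Put $\rho=e^{-\tau}$. For large $\tau$, the pair \eqref{pair} has the form \eqref{ansatz} with $\lambda=\lambda^{\rm in}$ and $x_0-x_1=-\log\ell$. Continue it along the chosen path.

We obtain a positive pair on $M\setminus S^p$. Use the arclength $t=qe^{x_0}$ on its end, and rescale so that $S^p$ has radius $\psi(1)$. For large $t$,
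\[
g=dt^2+\psi(1)^2g_{S^p}+C\,t^{-2q\xi_0}g_{S^j},\qquad f=q\log t+\text{const}.
\]

\emph{Step 3: closing the end.} Replace the cylinder $dt^2+\psi(1)^2g_{S^p}$ by the cap $X$ of dimension $p+1\ge2$. Keep the same formulas, now with $t=L+v$ and $L$ large. The resulting closed manifold is $M'$, and only the compact part $\{r\le1\}$ of the cap is new. By \eqref{warp}, on $TX$ the tensor $T$ equals
\[
\Ric_X+O(\chi/t)+\frac{q^2}{t^2}\Big[Q_0(\lambda^{\rm out})\,dv^2+Q_2(\lambda^{\rm out})\big(|dv|^2g_X-dv^2\big)\Big].
\]
By \eqref{cap} this is positive for large $L$. On $S^j$ the eigenvalue is $(j-1)C^{-1}t^{2q\xi_0}+O(1/t)$, which is also positive for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{psc}]
Condition \eqref{key} holds for all $j\ge2$. Below, bordism means spin bordism if $M$ is spin, and oriented bordism otherwise.

\smallskip
\noindent\textbf{Claim 1:} \emph{If $M$ is bordant to a connected, simply connected $M_0$ with a positive pair, then $M$ has a positive pair.}

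This claim does not use the curvature assumption on $M$. As in \cite{GL}, do surgery on the interior of a bordism $W$ to make it connected and simply connected, and to kill the kernel of $w_2\colon\pi_2(W)\to\mathbb Z_2$. In the spin case $\pi_2(W)=0$. Otherwise $\pi_2(M)$ maps onto $\pi_2(W)=\mathbb Z_2$. In both cases $(W,M)$ is $2$-connected.

Since $\dim W\ge6$, handle trading \cite{W2} gives a decomposition of $W$ on $M_0$ with no handles of index $\ge n-1$. We then cancel the $0$-handles and trade the $1$-handles for $3$-handles. All indices now lie in $[2,n-2]$. So $M$ arises from $M_0$ by surgeries with $1\le p\le n-3$, and Theorem \ref{surg} proves the claim.

\smallskip
Call a closed manifold \emph{special} if it is a disjoint union of bundles with fibres $\K P^k$, $k\ge2$, whose structure groups consist of isometries fixing $o$.

\smallskip
\noindent\textbf{Claim 2:} \emph{If $M$ is bordant to a special manifold $E$, then $M$ has a positive pair.}

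If $E$ is empty, use Claim 1 with the round sphere. Otherwise let $D\subset E$ be the disc bundle around the section given by $o$. The double $Z=D\cup\bar D$ bounds, and blowing it up along the zero section of $\bar D$ gives $E$.

Do surgeries of dimensions $0$ and $1$ inside $D$, compatible with the orientation or spin structure, to make $D$ connected and simply connected. If $M$ is not spin, also take a connected sum inside $D$ with the nontrivial linear $S^{n-2}$-bundle over $S^2$, which bounds and is not spin. These operations turn $Z$ and $E$ into manifolds $Z'$ and $E'$ in the same bordism classes. Both are connected and, by van Kampen's theorem, simply connected. Moreover, $E'$ is a blow-up of $Z'$.

Claim 1, applied to $Z'$ and the round sphere, gives a positive pair on $Z'$. Lemma \ref{blow}, applied to each component of the section, gives one on $E'$. Claim 1 then gives one on $M$.

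\smallskip
\emph{The non-spin case.} We check, with the generators used in \cite{GL}, that every oriented bordism class of positive dimension contains a special manifold.

Modulo torsion, the oriented bordism ring is generated by the spaces $\mathbb CP^{2i}$ and the Milnor hypersurfaces
\[
\{z_0w_0+\dots+z_iw_i=0\}\subset\mathbb CP^i\times\mathbb CP^l,\qquad 2\le i\le l,
\]
of even complex dimension $i+l-1$ \cite{Sto}. Parity forces $i<l$. Such a hypersurface is a $\mathbb CP^{l-1}$-bundle over $\mathbb CP^i$ with the section $w=[0:\dots:0:1]$. So these generators and their products are special.

By Wall \cite{W1}, the torsion is spanned by hypersurfaces dual to $w_1$ in products of complex projective spaces, orientable Dold manifolds $S^i\times_{\mathbb Z_2}\mathbb CP^k$ with $k\ge2$, and the mapping tori of the latter under a reflection of $S^i$. At least one mapping torus occurs in each product. The hypersurface is a fibre of the sum of the projections of these tori to the circle. That map is constant along $\mathbb CP^k$. Hence the hypersurface is a $\mathbb CP^k$-bundle whose structure group is generated by complex conjugation, and it is special. Claim 2 finishes this case.

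\smallskip
\emph{The spin case.} Here $\alpha(M)=0$ by \cite{Hi}. Stolz's theorem \cite{St} states that $M$ is then spin bordant to an $\mathbb HP^2$-bundle $E$, with structure group $PSp(3)$, over a closed spin manifold $X$ of dimension $d=n-8$. The base may be empty.

If $X$ is empty or $d\le3$, the bundle has a section, because $\mathbb HP^2$ is $3$-connected. Then $E$ is special and Claim 2 applies.

Otherwise, make $X$ connected by connected sums, and choose a handle decomposition with one $0$-handle. Do spin surgeries on the core circles of the $1$-handles. The bundle extends over the traces because $BPSp(3)$ is simply connected, so the bordism class of $E$ is unchanged. The surgeries replace the boundary connected sum of copies of $S^1\times D^{d-1}$ by one of copies of $D^2\times S^{d-2}$, which has handles of index $0$ and $d-2\ge2$ only. The new base thus has no $1$-handles, and the new total space is simply connected. It has a positive pair by Lemma \ref{bundle} with $j=8$. Claim 1 completes the proof.
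\end{proof}

\section{Discussion}\label{s5}
The results describe the reach of the pointwise criteria of \cite{Li}. They do not obstruct the functional inequalities themselves, since a Poincar\'e inequality, for example, holds with some constant for every smooth $(g,\mu)$ on $M$. The window for \eqref{LS} is set by Li's coefficient $\frac18$. As $n\to\infty$ with $x=n/N$ fixed, \eqref{window} becomes $(1-x)^2\le x/2$, whose roots are $\frac12$ and $2$. Theorem \ref{flex} shows that, in dimensions where $\alpha$ can be nonzero, neither end of the window in Theorem \ref{obs}(i) can be extended by as much as $\frac52$.

Three cases remain open. First, we do not decide whether spin manifolds with $\alpha\ne0$ admit the criteria for $N$ between the ranges of Theorems \ref{obs} and \ref{flex}. Second, we do not know whether positive scalar curvature suffices for \eqref{LS} when $N>113$ and $\frac{n-7}2<N<2n-1$. This case occurs only for $n\ge58$, and the bound $113$ enters only through \eqref{key}. Third, we give no classification in dimension four or for nontrivial finite fundamental groups.

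\section*{Notations}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Exponents & $s=1-\gamma=1/N$\\
Dimensional constants & $m=n-2$, $c=1+ms$\\
Reference density & $\mu=e^{-f}$\\
Generalized Bakry--\'Emery tensor & $T(g,f)$\\
Coefficient $\beta$ for \eqref{LS} and for \eqref{P} & $s(1+7s)/8$ and $s^2$\\
Cap data & $\psi$, $v$, $\chi$\\
Dimension and codimension of $\Sigma$ & $p$, $j+1$\\
Distance to $\Sigma$ & $\rho$\\
\hline
\end{tabular}
\end{center}

\end{document}
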